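\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\mim}{\rightsquigarrow}

\begin{document}

\title[Obstructions to language learnability for general metrics]{The four obstructions to language learnability for general metrics: a Gold-Angluin-Hurewicz result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gold (1967) showed that an infinite increasing chain of languages, together with its union, cannot be identified from positive data, and Angluin (1980) gave a criterion for when identification is possible. Alves (2021) showed that Gold's chain remains an obstruction when the learner only has to approach the target in a metric. In this paper we find all the obstructions. We work with analytic families, which include the countable ones as well as the families with real parameters that only approximate learning can reach. Such a family is learnable in the limit if and only if the metric is Borel and the family contains no separated copy of any of four explicit two-coloured families. Two of these are countable and classical, the third is the Dirichlet function, and the fourth is a family of pairwise incomparable languages that is easy to learn with negative evidence. No shorter list exists. The same list governs learning from independent random samples. In a separable metric, the two uncountable obstructions are exactly the ones that disappear when a null set of targets may be ignored.
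\end{abstract}
\maketitle

\section{Introduction}

Gold (1967, \cite{gold}) proved that no learner identifies from positive data all the members of an infinite increasing chain of languages together with their union. Angluin (1980, \cite{angluin}) turned this example into a characterization by means of finite tell-tale sets. Following Wharton (1974, \cite{wharton}) and Niyogi (2006, \cite{niyogi}), one may ask only that the conjectures approach the target in some metric. Alves (2021, \cite{alves}) showed that a chain is then still an obstruction unless it converges to its union, and that there is no other obstruction for families containing every finite language. This leaves the question of what else can make a family unlearnable. The question is sharpest for uncountable families, such as those defined by automata or networks with real weights. A learner has only countably many inputs, so none of these families can be learned exactly, and it is the metric that makes learning them possible at all. It is also for these families that tell-tales stop being sufficient.

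We answer the question for every analytic family and every metric. Apart from a failure of Borel measurability, there are exactly four reasons for unlearnability (Theorems \ref{main} and \ref{minimal}). The same four govern learning from independent samples. For separable metrics, only the first two matter to a learner that may fail on a null set of a given prior (Theorem \ref{prior}), and the restriction to analytic families can be removed under the axiom of determinacy (Theorem \ref{determinacy}). Our learners are arbitrary functions, as in much of the recent literature. The impossibility statements therefore cover algorithms, but we do not claim that the learners we construct are computable.

For countable families, criteria in the style of Angluin are known for several relaxations of exact learning, including learning up to an equivalence relation \cite{cipriani}, with lists \cite{charikar}, and with density guarantees \cite{kleinbergwei}. Our theorem reduces to such a criterion in the countable case, and its substance lies beyond that case. For arbitrary families, the characterizations we know assert the existence of a suitable countable decomposition \cite{baltag} or, for the different task of generation, of an assignment of finite witnesses \cite{li}. They do not say what an unlearnable family must contain.

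The closest results of the latter kind are in descriptive set theory. The theorems of Hurewicz \cite{hurewicz} and of Kechris, Louveau and Woodin \cite{klw}, and the finite bases of Carroy and Miller \cite{carroy}, concern metrizable domains. In our terms they treat learning with negative evidence, where only the third obstruction occurs. De Brecht \cite{debrecht} extended Hurewicz's theorem to quasi-Polish spaces, with a list of four countable spaces. The white parts of our first three families are three of his spaces, and our fourth family is a relative of his remaining space $S_0$ in which no two points are comparable. His theorem compares a set with its complement in a complete space. Here limits of languages may lie outside the family, and this is what produces the fourth obstruction.

\section{Exact and approximate learnability in inductive inference}

Fix a countable alphabet and number its words, so that a word is an element of $\N=\{0,1,\dots\}$. A language is a non-empty set of words, not necessarily recursively enumerable. A data set is a finite sequence of words. A text for $L$ is an infinite sequence $t$ whose set of entries is $L$. We write $t_n$ for its first $n$ entries and $range(t_n)$ for the set of these entries.

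Throughout, $\C$ is a non-empty family of languages and $d$ is a metric on a set of languages containing $\C$. A learner is any function from data sets to that set. We allow distinct languages to be at distance zero. By a ball we mean a set $B(H,r)=\{L\in\C:d(L,H)<r\}$ with $H\in\C$.

\begin{definition}
The family $\C$ is \emph{learnable in the limit}, or simply learnable, if there is a learner $\A$ such that $d(\A(t_n),L)\to0$ for every $L\in\C$ and every text $t$ for $L$. It is \emph{learnable in probability} if there is a learner $\A$ such that $d(\A(t_n),L)\to0$ in probability whenever the entries of $t$ are drawn independently from a distribution whose support is some $L\in\C$.
\end{definition}

The zero-one metric gives exact learning. For countable families and exact learning, random samples from an unknown distribution are known to be no more helpful than texts \cite{angluin88,kalavasis}. The two results from which we start are the following, the first in its form for unrestricted learners.

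\begin{theorem}(Angluin, 1980)
A countable family $\C$ is exactly learnable if and only if each $L\in\C$ has a finite subset $D$ such that no $G\in\C$ satisfies $D\subseteq G\subsetneq L$.
\end{theorem}

\begin{theorem}\label{alvesthm}(Alves, 2021)
If $\C$ is learnable in the limit, then $d(L_n,L)\to0$ for every increasing sequence $(L_n)$ in $\C$ whose union $L$ belongs to $\C$. The converse holds when $\C$ contains all finite languages.
\end{theorem}

We call the condition in Theorem \ref{alvesthm} the \emph{chain condition}. Angluin's condition has an evident metric form.

\begin{definition}
An \emph{$\varepsilon$-tell-tale} of $L\in\C$ is a finite set $D\subseteq L$ such that $d(G,L)<\varepsilon$ for every $G\in\C$ with $D\subseteq G\subseteq L$.
\end{definition}

Sets of words form a compact metrizable space under pointwise convergence of characteristic functions. Topological terms refer to this space unless stated otherwise.

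\begin{definition}
The family $\C$ is \emph{analytic} if it is a continuous image of $\N^{\N}$. The metric $d$ is \emph{Borel on $\C$} if $L\mapsto d(L,H)$ is a Borel function on $\C$ for each $H\in\C$.
\end{definition}

Every countable family is analytic, and every metric is Borel on it. A family $\{L_\theta:\theta\in\Theta\}$ is analytic whenever $\Theta$ is a Borel subset of a Polish space and $\{\theta:w\in L_\theta\}$ is Borel for each word $w$. Besides the Baire category theorem, we use only the following standard facts (see \cite{kechris}). Open, closed and $G_\delta$ subsets of Polish spaces are Polish. A non-meagre Borel set is comeagre in some non-empty open set. A pointwise limit of continuous real functions on a non-empty Polish space has a point of continuity. Analytic sets are preserved by Borel images and preimages and by finite intersections, and they are measurable for every Borel probability measure.

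Our learners are obtained from the following notion.

\begin{definition}
Given a finite set of words $D$ and a family $\mathscr{S}$, the \emph{cell} $[D,\mathscr{S}]$ consists of all $L\in\C$ such that $D\subseteq L$ and every finite subset of $L$ is contained in some member of $\mathscr{S}$.
\end{definition}

Cells are locally closed sets for the topology of positive information. Their role in learning is known from de Brecht and Yamamoto \cite{yamamoto} and from Baltag, Gierasimczuk and Smets \cite{baltag}, and the next lemma is a metric version of that idea.

\begin{lemma}\label{cells}
Let $\C'\subseteq\C$. Suppose that, for every $r>0$, the family $\C'$ is covered by countably many cells, each contained in a ball of radius $r$. Then $\C'$ is learnable in the limit.
\end{lemma}

\begin{proof}
Fix $k\geq0$ and cover $\C'$ by cells $[D_i,\mathscr{S}_i]\subseteq B(H_i,2^{-k})$. Let $\A_k(t_n)=H_i$ for the least $i$ such that $range(t_n)$ contains $D_i$ and is contained in a member of $\mathscr{S}_i$, with an arbitrary output if there is no such $i$. On a text for $L\in\C'$, the $i$-th test eventually always succeeds if $L\in[D_i,\mathscr{S}_i]$ and eventually always fails otherwise. So $\A_k$ stabilizes at distance less than $2^{-k}$ from $L$.

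Now let $\A(t_n)=\A_k(t_n)$ for the largest $k\leq n$ such that $d(\A_j(t_n),\A_k(t_n))<2^{1-j}$ for all $j\leq k$. Any fixed $K$ has this property for all large $n$. The chosen $k$ is then at least $K$, so $d(\A(t_n),L)<2^{1-K}+2^{-K}$.
\end{proof}

\section{Results: The obstructions to learnability for general metrics}

We first say what it means for one family to occur inside another. The two families may use different countable sets of words.

\begin{definition}
A sequence of languages $(L_j)$ \emph{mimics} $L$, written $L_j\mim L$, if each word of $L$ belongs to all but finitely many $L_j$. A \emph{copy} of a family $\mathfrak{X}$ in $\C$ is a map $K\mapsto K'$ from $\mathfrak{X}$ to $\C$ such that
\[
K_j\mim K\quad\Longleftrightarrow\quad K_j'\mim K'
\]
for all $K,K_1,K_2,\ldots\in\mathfrak{X}$. We use the same name for its image. Suppose each member of $\mathfrak{X}$ is coloured white or black. The copy is \emph{$\varepsilon$-separated} if $d(K',G')\geq\varepsilon$ whenever $K$ is white and $G$ is black. It is \emph{separated} if this holds for some $\varepsilon>0$.
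\end{definition}

A copy is thus a homeomorphic embedding for the topology of positive information. Taking constant sequences shows that it preserves inclusion in both directions, so it is injective.

Let $X$ be the set of all finite or infinite sequences of positive integers. Write $y\preceq x$ if $y$ is an initial segment of $x$, possibly equal to $x$. For $x\in X$, let $x^\flat$ be the binary sequence obtained by replacing each entry $n$ with the block $0^{n-1}1$, and appending infinitely many zeros if $x$ is finite. This is a bijection onto $\{0,1\}^{\N}$, and we use it to make $X$ a compact metrizable space. For infinite $y$, convergence $x_j\to y$ means that each finite initial segment of $y$ is eventually one of $x_j$. For finite $y$, it means that for each $m$, eventually $x_j$ either equals $y$ or continues $y$ with an entry larger than $m$. Finally, let $\bar x=x$ for infinite $x$, and let $\bar x$ be $x$ followed by infinitely many zeros for finite $x$.

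\begin{definition}
We define four two-coloured families.
\begin{itemize}
\item \emph{Gold's chain} $\fG$ consists of the white languages $\{0,\dots,n\}$, $n\in\N$, and the black language $\N$.
\item \emph{Angluin's family} $\fA$, named after the condition it violates, consists of the white languages $\N\setminus\{n\}$, $n\in\N$, and the black language $\N$.
\item \emph{Dirichlet's family} $\fD$ consists of the languages $P_x$, $x\in X$, where $P_x$ is the set of non-empty finite prefixes of $x^\flat$.
\item \emph{The tree of omissions} $\fT$ consists of the languages $T_x$, $x\in X$, where $T_x$ is the set of non-empty words over the alphabet $\N$ that are \emph{not} prefixes of $\bar x$.
\end{itemize}
The languages $P_x$ and $T_x$ are white for finite $x$ and black for infinite $x$.
\end{definition}

Our main result is that this list is complete.

\begin{theorem}\label{main}
For an analytic family $\C$ and an arbitrary metric $d$, the following are equivalent.
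\begin{enumerate}
\item[(i)] $\C$ is learnable in the limit.
\item[(ii)] $\C$ is learnable in probability.
\item[(iii)] $d$ is Borel on $\C$, and $\C$ contains no separated copy of $\fG$, $\fA$, $\fD$ or $\fT$.
\end{enumerate}
\end{theorem}

Before the proof we describe mimicry in the four families. Say that a convergent sequence $x_j\to y$ in $X$ is of the \emph{first type} if $y$ is infinite or $x_j=y$ for all $j$. Say that it is of the \emph{second type} if $y$ is finite and $x_j\neq y$ for all $j$. For either type, $P_{x_j}$ converges pointwise to $P_y$. For the first type, $T_{x_j}$ converges pointwise to $T_y$. For the second, it converges to the set of words that are not prefixes of the finite sequence $y$. Hence
\begin{equation}\label{rules}
P_{x_j}\mim P_x\iff x=y,
\qquad
T_{x_j}\mim T_x\iff
\begin{cases}
x=y&\text{(first type)},\\
y\preceq x&\text{(second type)}.
\end{cases}
\end{equation}
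Every sequence in $X$ has a subsequence of one of the two types. A failure of mimicry is witnessed by a subsequence whose terms all omit the same word, and it persists in further subsequences. So the rules (\ref{rules}) determine mimicry in $\fD$ and $\fT$ completely. They also show that both families are antichains under inclusion.

The first lemma deals with the countable families. The sequences in it are essentially the towers of Kleinberg and Wei \cite{kleinbergwei}, and the use of Ramsey's theorem is as in Ginsburg and Sands \cite{ginsburg}.

\begin{lemma}\label{countable}
Every member of $\C$ has an $\varepsilon$-tell-tale if and only if $\C$ contains no $\varepsilon$-separated copy of $\fG$ or $\fA$.
\end{lemma}

\begin{proof}
In such a copy the white languages are subsets of the black one and mimic it. So the black language has no $\varepsilon$-tell-tale.

Conversely, suppose $L$ has none. Choose $G_n\in\C$ with $L\cap[0,n]\subseteq G_n\subsetneq L$ and $d(G_n,L)\geq\varepsilon$. Each $G_n$ omits a word that all sufficiently late terms contain, so we may pass to a subsequence in which $G_m\not\subseteq G_n$ for $m>n$. By Ramsey's theorem we may further assume that the $G_n$ are strictly increasing or pairwise incomparable. Then $\{G_n:n\in\N\}\cup\{L\}$ is order isomorphic to $\fG$ or to $\fA$. In each of these three families, every word of the largest member is omitted by only finitely many members. Hence $K_j\mim K$ holds exactly when every language that occurs infinitely often in $(K_j)$ contains $K$. The order isomorphism is therefore a copy.
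\end{proof}

The second lemma is the common reason why the four families defeat a learner.

\begin{lemma}\label{baire}
Let $x\mapsto L_x$ be a map from $X$ to $\C$ such that $x_j\to x$ implies $L_{x_j}\mim L_x$. Suppose that $d(L_u,L_x)\geq\varepsilon>0$ whenever $u$ is finite and $x$ is infinite. Then $\{L_x:x\in X\}$ is not learnable in probability.
\end{lemma}

\begin{proof}
For each word $w$ the set $\{x:w\in L_x\}$ is open. Choose a continuous $f_w:X\to[0,1]$ that is positive exactly on this set, and put
\[
\mu_x(w)=\frac{2^{-w}f_w(x)}{\sum_v2^{-v}f_v(x)}.
\]
The distribution $\mu_x$ has support $L_x$ and depends continuously on $x$ in total variation. Given a learner, let $p_n(x)$ be the probability that its conjecture after $n$ samples from $\mu_x$ is at distance less than $\varepsilon/2$ from some $L_y$ with $y$ infinite. Each $p_n$ is continuous. If the learner succeeded, $p_n(x)$ would tend to $1$ for infinite $x$ and to $0$ for finite $x$. Both kinds of sequence are dense in $X$, so the limit would have no point of continuity, which is impossible.
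\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
An independent sample is almost surely a text for the support of its distribution, so (i) implies (ii).

Assume (ii), and let $\A$ be a successful learner. Sample from $L$ with probabilities proportional to $2^{-w}$. For fixed $H\in\C$ and $R>0$, the expectation of $\min\{R,d(\A(t_n),H)\}$ is a Borel function of $L$ that converges to $\min\{R,d(L,H)\}$. So $d$ is Borel on $\C$. Next, let $\sigma(x)\leq\infty$ be the sum of the entries of $x\in X$, and consider the maps
\[
x\mapsto\{n\in\N:n\leq\sigma(x)\},\qquad x\mapsto\N\setminus\{\sigma(x)\},\qquad x\mapsto P_x,\qquad x\mapsto T_x
\]
onto $\fG$, $\fA$, $\fD$ and $\fT$. Each turns convergence into mimicry, and each takes a white value exactly at the finite sequences. Composing one of them with a separated copy would give a map as in Lemma \ref{baire}. This proves (iii).

For the remaining implication, suppose that $d$ is Borel on $\C$ and that $\C$ is not learnable in the limit. By Lemma \ref{cells} there is $\varepsilon>0$ such that $\C$ cannot be covered by countably many \emph{small} cells, meaning cells contained in a ball of radius $2\varepsilon$. We shall find an $\varepsilon$-separated copy of one of the four families. By Lemma \ref{countable} we may assume that every member of $\C$ has an $\varepsilon$-tell-tale.

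Let $\pi:\N^{\N}\to\C$ be a continuous surjection. For non-empty $V\subseteq\N^{\N}$ put
\[
I(V)=\bigcap_{z\in V}\pi(z),\qquad U(V)=\bigcup_{z\in V}\pi(z).
\]

\medskip\noindent\emph{Step 1: a supply of black and white languages.}
We find a non-empty Polish subspace $Z\subseteq\N^{\N}$ and a family $\W\subseteq\C$ with the following properties, in which $V$ ranges over the non-empty open subsets of $Z$.
\begin{enumerate}
\item[(a)] $d(\pi(z),W)\geq\varepsilon$ for all $z\in Z$ and $W\in\W$.
\item[(b)] For every $V$ and every finite $D\subseteq I(V)$, the cell $[D,\pi(V)]$ meets $\W$.
\item[(c)] $W\not\subseteq I(V)$ for every $V$ and every $W\in\W$.
\end{enumerate}

We begin with the usual kernel argument for analytic sets (compare \cite{solecki}). Call a subset of $\N^{\N}$ negligible if its image is covered by countably many small cells. Since there is a countable base, the union of all negligible open sets is negligible. Its complement $F$ is therefore closed and non-empty, and no non-empty relatively open subset of $F$ is negligible.

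Suppose first that $\pi^{-1}(B(H,\varepsilon))$ is non-meagre in $F$ for some $H\in\C$. This preimage is Borel, so it contains a dense $G_\delta$ subset $Z$ of a non-empty relatively open set $O\subseteq F$. In this case put $\W=\C\setminus B(H,2\varepsilon)$. Otherwise all these preimages are meagre in $F$. Then put $O=F$, choose a countable dense set $Q\subseteq F$, and put $\W=\pi(Q)$. Let $Z$ be a dense $G_\delta$ subset of $F$ that avoids $\pi^{-1}(B(W,\varepsilon))$ for all $W\in\W$. Property (a) holds in both cases.

For (b), write $V=Z\cap V'$ with $V'$ open in $O$. The set $V$ is dense in $V'$, so the continuity of $\pi$ gives $\pi(V')\subseteq[D,\pi(V)]$. In the first case this cell is not small, because $V'$ is not negligible, and so it meets $\W$. In the second case it meets $\W$ because $V'$ meets $Q$.

To obtain (c), choose an $\varepsilon$-tell-tale $D_z$ of $\pi(z)$ for each $z\in Z$. By the Baire category theorem there is a finite set $D_*$ such that $\{z:D_z=D_*\}$ is dense in a non-empty open set $Z_*\subseteq Z$. By continuity, $D_*\subseteq I(Z_*)$. Replace $Z$ by $Z_*$, and keep only the members of $\W$ that contain $D_*$. Property (b) survives, since we may apply it to $D\cup D_*$. Every $V$ now contains a point $z$ with $D_z=D_*$, and an inclusion $D_*\subseteq W\subseteq\pi(z)$ would contradict (a). This gives (c).

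\medskip\noindent\emph{Step 2: two ways of approaching a white language.}
A \emph{fan in $V$} consists of a language $W\in\W$, a set of words $\Lambda\supseteq W$, and non-empty open sets $V^1,V^2,\ldots\subseteq V$ such that $\pi(z)$ agrees with $\Lambda$ on $[0,m]$ for all $z\in V^m$. The set $\Lambda$ need not belong to $\C$. Note that $\Lambda\subseteq U(V)$. Call the fan \emph{inner} if $U(V^m)\subseteq\Lambda$ for all $m$, and \emph{outer} if $I(V^m)\not\subseteq\Lambda$ for all $m$.

For every $V$ and every finite $D\subseteq I(V)$, there is an inner or outer fan in $V$ with $D\subseteq W$. Indeed, (b) gives $W\in\W$ containing $D$ and points $z_m\in V$ with $\pi(z_m)\mim W$. By compactness, a subsequence of $(\pi(z_m))$ converges pointwise to some $\Lambda\supseteq W$. Let $V^m$ be the set of $z\in V$ for which $\pi(z)$ agrees with $\Lambda$ on $[0,m]$. If $U(V^m)\subseteq\Lambda$ for infinitely many $m$, a subsequence is an inner fan. Otherwise discard finitely many terms, choose a word in each remaining $U(V^m)\setminus\Lambda$, and shrink $V^m$ to the open set where $\pi(z)$ contains that word. The result is an outer fan.

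We may assume that the same kind of fan is available for every pair $(V,D)$. For if some pair $(V_0,D_0)$ admits no outer fan, replace $Z$ by $V_0$. The fan obtained for $(V,D\cup D_0)$ is then always inner. From now on we use only one kind, and speak of the outer case and the inner case.

In an inner fan we have $W\neq\Lambda$. Otherwise, for large $m$ and $z\in V^m$, the language $\pi(z)$ would lie between $W$ and an $\varepsilon$-tell-tale of $W$, contrary to (a).

\medskip\noindent\emph{Step 3: a tree of fans.}
Fix a complete compatible metric on $Z$. Call the finite members of $X$ nodes, and list them as $u_0,u_1,\dots$, starting with the empty sequence, so that each other node comes after its parent. Following this list, we choose for each node $u$ a non-empty open set $V_u\subseteq Z$, a finite set $D_u\subseteq I(V_u)$, and a fan $(W_u,\Lambda_u,(V_u^m)_m)$ in $V_u$ with $D_u\subseteq W_u$. At each step we also mark finitely many words.

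At the root take $V_u=Z$ and $D_u=\emptyset$. Now let $u=u_k$ with $k\geq1$, and let $p$ be its parent. Choose $m_u\geq k$ larger than every word marked so far. Starting from $V_p^{m_u}$, consider the earlier nodes $v$ one at a time. By (c), some word $a(v,u)\in W_v$ is omitted by $\pi(z)$ at some point $z$ of the current open set. Mark this word, and shrink the open set to the points where it is omitted. Finally, let $V_u$ be a non-empty open set of diameter at most $1/k$ whose closure lies in the resulting set. Thus
\[
a(v,u)\in W_v\setminus U(V_u)\qquad\text{for every node $v$ earlier than $u$.}
\]
Put $D_u=D_p\cup(\Lambda_p\cap[0,m_u])$. In the outer case, add to $D_u$ a word $b_u\in I(V_p^{m_u})\setminus\Lambda_p$. Then $D_u\subseteq I(V_u)$.

At every node, including the root, Step 2 now supplies the fan. In the inner case we also mark a word $c_u\in\Lambda_u\setminus W_u$.

For a node $u$ put $L_u=W_u$. For infinite $x$, the sets $V_u$ with $u\preceq x$ have a unique common point $z_x\in Z$, and we put $L_x=\pi(z_x)$. By (a), the languages with finite index are at distance at least $\varepsilon$ from those with infinite index.

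We record two facts about a node $u$ and an arbitrary $x\in X$. First,
\begin{equation}\label{inside}
u\preceq x\quad\Longrightarrow\quad D_u\subseteq L_x\subseteq U(V_u).
\end{equation}
For infinite $x$ this holds because $z_x\in V_u$. For finite $x$ it holds because $D_u\subseteq D_x\subseteq W_x\subseteq U(V_x)\subseteq U(V_u)$. In particular, if $u\preceq x$ and $u$ has parent $p$, then $L_x$ agrees with $\Lambda_p$ on $[0,m_u]$. Second,
\begin{equation}\label{outside}
u\not\preceq x\quad\Longrightarrow\quad L_x\not\subseteq U(V_u).
\end{equation}
To see this, let $v$ be the longest initial segment of $x$ listed before $u$. It exists because $u$ is not the root. If $x=v$, then $a(v,u)\in L_x$. Otherwise $x$ extends a child $v'$ of $v$, and $v'$ is listed after $u$. Then $a(v,u)<m_{v'}$ and $a(v,u)\in W_v\subseteq\Lambda_v$, so $a(v,u)\in D_{v'}\subseteq L_x$. Since $a(v,u)\notin U(V_u)$, this proves (\ref{outside}).

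\medskip\noindent\emph{Step 4: identifying the copy.}
Let $x_j\to y$. The agreement noted after (\ref{inside}), together with $m_{u_k}\geq k$, shows that $L_{x_j}$ converges pointwise to $L_y$ if the sequence is of the first type, and to $\Lambda_y$ if it is of the second type. So $L_{x_j}\mim L_x$ is equivalent to $L_x\subseteq L_y$ for the first type and to $L_x\subseteq\Lambda_y$ for the second.

These inclusions hold when $x=y$. The sets $L_y$ and, for finite $y$, $\Lambda_y$ are contained in $U(V_u)$ for every node $u\preceq y$. By (\ref{outside}), either inclusion therefore forces $y\preceq x$. It remains to consider a proper initial segment $y$ of $x$. Let $u$ be the child of $y$ with $u\preceq x$.

In the outer case $b_u\in L_x\setminus\Lambda_y$, so both inclusions fail. Hence $L_{x_j}\mim L_x$ exactly when $x=y$. By (\ref{rules}), the map $P_x\mapsto L_x$ is a copy of $\fD$.

In the inner case $L_x\subseteq U(V_u)\subseteq U(V_y^{m_u})\subseteq\Lambda_y$, so the second inclusion holds. The first fails, because $c_y\in D_u\subseteq L_x$ and $c_y\notin L_y$. By (\ref{rules}), the map $T_x\mapsto L_x$ is a copy of $\fT$.

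In both cases the copy is $\varepsilon$-separated, so (iii) fails.
\end{proof}

\begin{remark}
The chain condition says exactly that there is no separated copy of $\fG$, so Theorem \ref{main} contains Gold's theorem and the necessary condition of Alves. Since $\fD$ and $\fT$ are uncountable, Lemma \ref{countable} recovers Angluin's theorem. Learning with negative evidence is the special case in which each language is replaced by the graph of its characteristic function. Mimicry is then ordinary convergence, and only $\fD$ can occur.
\end{remark}

\begin{remark}
The proof is quantitative. For $\C$ analytic and $d$ Borel on $\C$, let $g$ be the supremum of the $\varepsilon$ for which one of the four families has an $\varepsilon$-separated copy, with $g=0$ if there is none. Let $e$ be the infimum of the $r$ for which some learner has $\limsup_n d(\A(t_n),L)\leq r$ on every text for every $L\in\C$. Then
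\[
g/2\leq e\leq2g.
\]
Indeed, the proof of Lemma \ref{baire} rules out any $r<\varepsilon/2$. Conversely, if there is no $\varepsilon$-separated copy, then $\C$ is covered by countably many small cells, and the first half of the proof of Lemma \ref{cells} achieves $r=2\varepsilon$.
\end{remark}

We next show that the list cannot be shortened, even by using other families. Call a two-coloured family an \emph{obstruction} if all its separated copies, in all metrics, are unlearnable. We saw in the proof that our four families are obstructions. Give each of them the metric
\[
d_*(L,G)=\sum_{w\in L\triangle G}2^{-w}+
\begin{cases}
1&\text{if $L$ and $G$ have different colours},\\
0&\text{otherwise}.
\end{cases}
\]
Each is then an analytic family with a Borel metric, and is unlearnable.

\begin{theorem}\label{minimal}
No obstruction has separated copies in two of the families $\fG$, $\fA$, $\fD$, $\fT$ under $d_*$. Hence every list of obstructions for which Theorem \ref{main} holds has at least four members.
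\end{theorem}

\begin{proof}
By Theorem \ref{main}, finite families and countable antichains are learnable. So an unlearnable subfamily of $\fG$ is a countably infinite chain, and an unlearnable subfamily of $\fA$ is countably infinite and not a chain. An unlearnable subfamily of $\fD$ or $\fT$ is uncountable. Copies preserve these properties, so it only remains to distinguish $\fD$ from $\fT$.

In $\fD$, no sequence mimics two different members. It suffices to show that every $\mathscr{S}\subseteq\fT$ with this property is learnable. Consider the tree of finite prefixes of the sequences $\bar x$ with $T_x\in\mathscr{S}$. If some vertex $y$ had infinitely many children, there would be distinct languages $T_{x_j}\in\mathscr{S}$ with $y\preceq x_j$ and $x_j\to y$ of the second type. By (\ref{rules}) this sequence would mimic each of its own terms. So every level of the tree is finite.

A text for $T_x\in\mathscr{S}$ eventually lists all the vertices of a given level except the prefix of $\bar x$. At time $n$, take the deepest level $\ell\leq n$ in which exactly one vertex $s$ has not appeared. If $s$ contains a zero, conjecture the white language it determines. Otherwise conjecture the black language indexed by $s$ followed by infinitely many ones. The vertex $s$ is a prefix of $\bar x$ whose length tends to infinity. So the conjectures converge pointwise to $T_x$ and eventually have its colour.
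\end{proof}

Under additional assumptions on the family, the list does become shorter.

\begin{corollary}\label{shorter}
Let $\C$ be analytic and let $d$ be Borel on $\C$.
\begin{enumerate}
\item[(i)] If $\C$ has no infinite antichain, it is learnable if and only if it satisfies the chain condition.
\item[(ii)] If $\C$ has no uncountable antichain, it is learnable if and only if each member has an $\varepsilon$-tell-tale for every $\varepsilon>0$.
\item[(iii)] If $\C\cup\{\emptyset\}$ is closed, then $\C$ is learnable if and only if it contains no separated copy of $\fG$, $\fA$ or $\fD$.
\end{enumerate}
\end{corollary}

\begin{proof}
The family $\fA$ contains an infinite antichain, and $\fD$ and $\fT$ are uncountable antichains. This gives (i) and (ii). For (iii), let $T_x\mapsto L_x$ be an $\varepsilon$-separated copy of $\fT$, and put $\Lambda=\bigcup_xL_x$. By (\ref{rules}), the white languages $L_{(j)}$ and the black languages $L_{(j,1,1,\dots)}$ both mimic every $L_x$ as $j\to\infty$. So both sequences converge pointwise to $\Lambda$, and $\Lambda\in\C$. An $(\varepsilon/2)$-tell-tale of $\Lambda$ would place a white and a black language at distance less than $\varepsilon$. So there is none, and Lemma \ref{countable} gives a separated copy of $\fG$ or $\fA$.
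\end{proof}

Although tell-tales do not characterize learnability in general, they have an exact meaning when the target is drawn from a prior. By a prior on $\C$ we mean a Borel probability measure $\nu$ on sets of words with $\nu(\C)=1$.

\begin{theorem}\label{prior}
Let $\C$ be analytic, let $d$ be Borel on $\C$, and suppose that $(\C,d)$ is separable. Then $\C$ contains no separated copy of $\fG$ or $\fA$ if and only if, for every prior on $\C$, some subfamily of probability one is learnable in the limit.
\end{theorem}

\begin{proof}
If there is such a copy, a prior giving positive mass to each of its members admits no learnable subfamily of probability one.

Suppose there is none, and fix a prior $\nu$ and $r>0$. For a finite set $D$ and a language $H$ in a fixed countable dense subset of $(\C,d)$, put
\[
E(D,H)=\{L\in\C:D\subseteq L\}\setminus\{L:D\subseteq G\subseteq L\text{ for some }G\in\C\setminus B(H,r)\}.
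\]
These countably many sets cover $\C$: given $L$, take an $(r/2)$-tell-tale $D$ and a language $H$ with $d(L,H)<r/2$. Each $E(D,H)$ is a difference of analytic sets, hence measurable. So it contains countably many compact sets $\mathscr{K}$ that cover it up to a null set. If $G\in[D,\mathscr{K}]$, compactness gives a single $L\in\mathscr{K}$ with $D\subseteq G\subseteq L$, and so $G\in B(H,r)$. Thus a subfamily of probability one is covered by countably many cells contained in balls of radius $r$. Intersect these subfamilies over $r=1,1/2,1/3,\dots$ and apply Lemma \ref{cells}.
\end{proof}

Some hypothesis on the family is needed in Theorem \ref{main}. If $Y\subseteq X$ is uncountable and has no non-empty perfect subset, then $\{P_x:x\in Y\}$ is unlearnable in the zero-one metric and contains a copy of none of the four families. The axiom of choice provides such sets, and in G\"odel's constructible universe there is a co-analytic one (see \cite[Chapter 25]{jech}). For separable metrics, a game in the style of Wadge (see \cite[Section 21]{kechris}) shows that the hypothesis is needed only for set-theoretic reasons.

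\begin{theorem}\label{determinacy}
Assume determinacy and dependent choice in place of the axiom of choice. Let $\C$ be any family such that $(\C,d)$ is separable. Then $\C$ is learnable in the limit if and only if it contains no separated copy of $\fG$, $\fA$, $\fD$ or $\fT$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{main} uses only dependent choice, since finite sets can be chosen by least code. That a separated copy prevents learning did not require analyticity. For the converse, let $(H_i)$ be dense in $(\C,d)$ and fix $r>0$. In the $i$-th game the players alternate, with player I writing bits and player II writing words. Player II wins if the words form a text for a member of $B(H_i,r)$ and infinitely many bits are ones. Player II also wins if the words form a text for a member of $\C\setminus B(H_i,2r)$ and finitely many bits are ones. Otherwise player I wins.

Suppose II has a winning strategy in one of these games, and let $L_x$ be the language it produces against $x^\flat$. Each word is produced after finitely many bits, so $x_j\to x$ implies $L_{x_j}\mim L_x$, and $\{L_x:x\in X\}$ is analytic. Put two of its members at distance $1$ if exactly one lies in $B(H_i,r)$, and at distance $0$ otherwise. This metric is Borel because one of the two classes is countable. Lemma \ref{baire} and Theorem \ref{main} give a copy of one of the four families that is separated in it. That copy is $r$-separated in $d$.

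So if there is no separated copy, I has a winning strategy in every game. Feed a text for $L\in\C$ to all these strategies. The $i$-th writes finitely many ones if $d(L,H_i)<r$, and infinitely many if $d(L,H_i)\geq2r$. Enumerate the pairs $(i,k)$, and conjecture $H_i$ for the first pair such that the $i$-th strategy has so far written at most $k$ ones. This learner stabilizes at distance less than $2r$ from $L$. The learners for different $r$ combine as in the proof of Lemma \ref{cells}.
\end{proof}

We end with the bearing of these results on acquisition. The uncountable obstructions can arise from a single real parameter.

\begin{example}(An antichain in which context-freeness cannot be learned)\\
For $\theta\in[1,2]$ let
\[
L_\theta=\{a^mb^n:m,n\geq1,\ |n-\theta m|<1\}.
\]
A word $a^mb^n\in L_\theta$ determines $\theta$ to within $1/m$, and the defining inequality is strict. Hence $L_{\theta_j}\mim L_\theta$ exactly when $\theta_j\to\theta$. The family is thus an antichain, and it satisfies the chain condition and the tell-tale condition in every metric. It is learnable in the metric $|\theta-\theta'|$, which depends only on the asymptotic shape of the words.

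The language $L_\theta$ is context-free when $\theta$ is rational, and by Parikh's theorem it is not context-free otherwise. Send $x=(n_1,n_2,\dots)\in X$ to the continued fraction $\theta(x)=[1;n_1+1,n_2+1,\dots]$. This map is continuous and injective on the compact space $X$. So $P_x\mapsto L_{\theta(x)}$ is a copy of $\fD$ whose white members are exactly its context-free members. The family is therefore unlearnable in every metric that keeps the context-free languages at a fixed positive distance from the others. If that metric is Borel and separable, Theorem \ref{prior} restores learnability outside a null set. This parallels Cover's test for the rationality of a mean \cite{cover}.
\end{example}

The need for negative evidence is usually explained by inclusions: a learner that conjectures too large a language is never contradicted. The families $\fG$ and $\fA$ express this difficulty, and for countable families and unrestricted learners there is no other. The family $\fT$ shows that the explanation is incomplete once there is a continuum of possible languages. No member of $\fT$ contains another. With negative evidence it is easy to learn in $d_*$, because the non-members of $T_x$ spell out $\bar x$. Yet no learner approaches its members from positive data. The overgeneral languages responsible are the limits $\Lambda_u$ in the proof of Theorem \ref{main}, and they obstruct learning without belonging to the family.

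\end{document}
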